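# Policy Transparency in Random Games: Limit Wedges and a Sharp Robustness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Policy Transparency Game (Nguyen et al., 2026), two players decide whether to publish binding mixed strategies, and four wedges determine who does. We ask what the wedges are in a typical large game. For $m\times m$ Gaussian games with payoff correlation $\rho\in(-1,1)$, the answer changes abruptly at $\rho=0$. If $\rho<0$, then with high probability the pure equilibria are the two profiles with exactly one transparent player, whichever Nash equilibrium is selected in the base game. If $\rho\ge0$, no transparency profile is selection-robust.

The proof determines the asymptotic leader and follower payoffs under optimal mixed commitment. With independent payoffs they are $\sqrt{(1+\sqrt2)\log m}$ and $\sqrt{(\log m)/2}$. It also shows that any fixed negative correlation forces *every* Nash equilibrium to have linear support and payoffs $O(m^{-1/2})$.

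## 1 Introduction

A player who publishes her policy becomes a leader against an opaque opponent, and avoids following a transparent one. Nguyen et al. (2026) measure these effects by two wedges: the leader's and the follower's gain over simultaneous play. Under optimistic tie-breaking the leader wedge is never negative. The follower wedge can have either sign, and its sign can depend on which Nash equilibrium is the benchmark.

Their examples realize several regimes, and their robustness theorem tests whether a prediction survives every choice of benchmark. This leaves a basic question. *Which regime is typical, and does a typical game have a robust prediction at all?*

We answer it in the correlated Gaussian model, which interpolates between their two benchmark classes: zero-sum games at $\rho=-1$ and pure coordination at $\rho=1$. One might expect conflict to make following costly. The opposite holds. For every $\rho\in(-1,0)$, following an optimally committed opponent pays more than every Nash equilibrium does.

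### 1.1 Related Work

**Commitment and Endogenous Timing.** The model, the wedges and selection-robustness are due to Nguyen et al. (2026). The timing is that of the observable-delay game of Hamilton and Slutsky (1990). Conitzer and Sandholm (2006) and von Stengel and Zamir (2010) study optimal mixed commitment, and Letchford et al. (2014) bound its value in the worst case. We know of no earlier determination of the resulting payoffs in large Gaussian general-sum games.

**Equilibria of Random Bimatrix Games.** Rinott and Scarsini (2000) found a transition at $\rho=0$ for the number of *pure* equilibria. At $\rho=0$, Bárány et al. (2007) found equilibria with support size two by relating them to facets of random polytopes, an idea we reuse. Berg and Weigt (1999) and Berg (2000) use statistical mechanics to describe the equilibria that dominate in number. Robustness requires control of all mixed equilibria, including rare ones, which these results do not provide.

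**Random Zero-Sum Games.** At $\rho=-1$, Jonasson (2004) proved that optimal strategies have linear support, and Zhou (2026) determined their squared norms asymptotically. Cosson and Massoulié (2026) found the order of the value using Gordon's inequality and soft thresholding, both of which we also use. Our Theorem 2 extends linear support from $\rho=-1$ to every $\rho<0$, where there is no minimax characterization.

### 1.2 Contributions

First, we determine both players' asymptotic payoffs under optimal commitment (Theorem 1). They have four explicit phases, separated at $\rho=\pm\sin(\pi/8)$ and $\rho=1/\sqrt2$.

Second, we locate the Nash payoffs. For $\rho<0$ they are all $O(m^{-1/2})$ (Theorem 2). For $\rho\ge0$ they surround the pair of follower payoffs (Theorem 3).

Finally, we deduce the robustness threshold (Theorem 4) and, for $\rho<0$, the gaps that govern wedge certification (Corollary 1).

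### 1.3 Paper Organization

Section 2 gives the model. Section 3 describes the Stage-2 payoffs, Section 4 derives the threshold, and Section 5 discusses examples and scope. Appendix A contains the full proofs.

## 2 Model and Preliminaries

### 2.1 Policy Transparency Games

The base game is an $m\times m$ bimatrix game $(A,B)$. Mixed strategies $x,y$ in the simplex $\Delta_m$ give payoffs $x^\top Ay$ and $x^\top By$.

In Stage 1, each player chooses transparency ($t_i=1$) or opacity ($t_i=0$). If the choices agree, Stage 2 is simultaneous. Otherwise the transparent player commits to a mixed strategy and the other best-responds.

**Definition 1 (Admissible Protocol).** An admissible protocol selects one Nash equilibrium, with payoffs $(N_1,N_2)$, for both $(0,0)$ and $(1,1)$. At each asymmetric profile it selects a strong Stackelberg equilibrium, that is, a commitment and a best response that together maximize the leader's payoff. A transparency profile is *selection-robust* if it is a Stage-1 equilibrium under every admissible protocol.

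Let $L_i$ and $F_i$ be player $i$'s payoffs as leader and as follower. Her wedges are $\ell_i=L_i-N_i$ and $f_i=F_i-N_i$. If her opponent is transparent with probability $q$, her gain from being transparent is
$$(1-q)\ell_i-qf_i .\tag{1}$$

### 2.2 Standing Assumptions

**Assumption 1 (Gaussian base game).** The pairs $(A_{ij},B_{ij})$ are independent centered Gaussian vectors with unit variances and correlation $\rho$.

**Assumption 2 (Asymptotics).** The correlation $\rho\in(-1,1)$ is fixed and $m\to\infty$.

"With high probability" (w.h.p.) means with probability tending to one. Limits of random quantities are in probability, uniformly over admissible protocols. Throughout,
$$u=\sqrt{2\log m},\quad s=\sqrt{1-\rho^2},\quad \kappa=\sqrt2-1=\tan\frac\pi8,\quad \gamma=\frac1{2\kappa},\quad \rho_0=\sin\frac\pi8 .$$

## 3 Stage-2 Characterization

### 3.1 Leader and Follower Payoffs

**Theorem 1 (Commitment Payoffs).** *For both players, $L_i/u\to\Lambda$ and $F_i/u\to\varphi$, where:*

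| Correlation | $\Lambda$ | $\varphi$ |
|---|---|---|
| $-1<\rho\le-\rho_0$ | $s$ | $0$ |
| $-\rho_0\le\rho\le\rho_0$ | $\dfrac\rho2+\sqrt{\gamma^2\rho^2+\gamma s^2}$ | $\dfrac12+\dfrac{\gamma^2\rho}{\sqrt{\gamma^2\rho^2+\gamma s^2}}$ |
| $\rho_0\le\rho\le1/\sqrt2$ | $\rho+s$ | $1$ |
| $1/\sqrt2\le\rho<1$ | $\sqrt2$ | $\sqrt2\rho$ |

*Moreover, $uF_i\to\infty$ at $\rho=-\rho_0$, and for $\rho<-\rho_0$,*
$$uF_i\to\psi:=\frac{2|\rho|s}{\rho^2-\kappa^2s^2}>0 .$$

*Proof Sketch.* A commitment $x$ concedes at least about $u\|x\|_2$ to the follower. Concentrating $x$ also lets the leader exploit one exceptional entry, of size $\sqrt2u$. This trade-off defines a convex planar region, and the leader maximizes a linear function over it. Below $-\rho_0$, we compute her value to precision $o(1/u)$ and recover the follower's payoff from its slope. See Appendix A.2. □

### 3.2 Simultaneous Payoffs

**Theorem 2 (Negative Correlation).** *For each $\rho<0$ there is $K$ such that, w.h.p., every Nash equilibrium $(x,y)$ satisfies*
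$$\max\{\|x\|_2,\ \|y\|_2,\ |x^\top Ay|,\ |x^\top By|\}\le K/\sqrt m .$$
*In particular, both supports have size at least $m/K^2$.*

*Proof Sketch.* In a concentrated equilibrium, every action in use earns an extreme payoff. At $\rho=0$, the number of possible supports just offsets the improbability of this event. Negative correlation adds a penalty, but the penalty is small when most weights are tiny. We preserve it by taking a union bound at each scale of weights and averaging over scales. See Appendix A.3. □

**Theorem 3 (Nonnegative Correlation).** *For each $\rho\ge0$ there is an open set $U\ni(\varphi,\varphi)$ with the following property. For every $(a,b)\in U$ and $\varepsilon>0$, w.h.p. some Nash equilibrium has payoffs within $\varepsilon u$ of $(au,bu)$. At $\rho=0$ one may take $U=(0,1)^2$.*

*Proof Sketch.* We specify subgames of bounded size with the required equilibrium and find them by the second moment method. At $\rho=0$ the argument has only a polylogarithmic margin, so we treat this case separately. See Appendix A.4. □

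## 4 The Transparency Threshold

**Theorem 4 (Robustness Threshold).**

1. *If $-1<\rho<0$, then w.h.p. all four wedges are positive under every admissible protocol. The pure Stage-1 equilibria are exactly $(1,0)$ and $(0,1)$, and both are selection-robust.*
2. *If $0\le\rho<1$, then w.h.p. each of $(1,1)$, $(1,0)$ and $(0,1)$ is the unique Stage-1 equilibrium under some admissible protocol. No profile is selection-robust.*

*Proof.* Let $\rho<0$. By Theorem 1, w.h.p. $L_i,F_i\ge c/u$ for a constant $c>0$. By Theorem 2, $|N_i|\le K/\sqrt m$ under every protocol. So all wedges are positive, and (1) gives the equilibria.

Let $\rho\ge0$. The table gives $\Lambda>\varphi$. Apply Theorem 3 to the four points $(\varphi\pm\delta,\varphi\pm\delta)$, with $\delta$ small and $\varepsilon<\delta/2$. We obtain protocols with $\ell_1,\ell_2>0$ and any prescribed signs of $f_1,f_2$.

If $f_1<0$, transparency is strictly dominant for player 1. Player 2's unique reply is transparency if $f_2<0$ and opacity if $f_2>0$. This gives $(1,1)$ and $(1,0)$, and $(0,1)$ is symmetric. □

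Theorems 1 and 2, together with (1), also give the size of the wedges.

**Corollary 1 (Limit Wedges).** *For $\rho<0$, we have $\ell_i/u\to\Lambda$ and $f_i/u\to\varphi$. If $\rho<-\rho_0$, then $uf_i\to\psi$. In the fully mixed Stage-1 equilibrium, each player's probability of transparency tends to $\Lambda/(\Lambda+\varphi)$.*

This locates a second transition, in the cost of certification. The three bottleneck gaps of WEDGE-CERTIFY have order $\sqrt{\log m}$ for $-\rho_0<\rho<0$, and order $1/\sqrt{\log m}$ for $\rho<-\rho_0$. At fixed noise and confidence, the inverse-square gap bound of Nguyen et al. (2026, Theorem 3) gives $O(1)$ profile pulls in the first range and $\widetilde O(\log m)$ in the second.

## 5 Examples and Scope

**Independent payoffs.** At $\rho=0$, the leader earns asymptotically $\sqrt{(1+\sqrt2)\log m}$. Pure commitment earns only $\sqrt{2\log m}$, the maximum of $m$ independent Gaussians. The near-optimal commitment in the proof puts about half its mass on one action and spreads the rest thinly.

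**Cournot and Bertrand regimes.** Dominant transparency is the Cournot pattern of Nguyen et al. (2026). In this model it appears only for $\rho\ge0$, and only under some selections. Partial conflict robustly produces their Bertrand pattern, in which both wedges are positive.

**Scope.** The results are asymptotic and use Gaussian tails. We have not optimized the constant $K$. At the single point $\rho=-\rho_0$, we show only that $1/u\ll F_i\ll u$, which suffices for Theorem 4.

## 6 Conclusion

A large Gaussian game has a selection-robust transparency equilibrium exactly when its payoffs are negatively correlated. In that case all Nash payoffs are negligible, and one player's commitment benefits both. The width of the critical window around $\rho=0$ remains open, as does the extension to more players.

## A Full Proofs

Write $A=\rho B+sC$, where $B$ and $C$ are independent standard Gaussian matrices. Put $Z_{ij}=(B_{ij},C_{ij})/u\in\mathbb R^2$ and $v_h=\sqrt{2\log(m/h)}$.

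### A.1 Two Uniform Estimates

We use Gordon's inequality in the form of Thrampoulidis et al. (2014, Theorem II.1(i)). Let $y,z$ range over compact sets, let $\Psi$ be continuous, and let $g,g'$ be independent standard Gaussian vectors. Then for every real $\lambda$,
$$\Pr\Big(\min_y\max_z\,[z^\top Ay+\Psi(y)]<\lambda\Big)\le2\Pr\Big(\min_y\max_z\,[\|y\|_2\,g^\top z+\|z\|_2\,g'^\top y+\Psi(y)]\le\lambda\Big).$$

**Lemma 1 (Best responses).** *For each $\varepsilon\in(0,1)$ there is $c\in(0,1)$ such that, w.h.p., for all integers $1\le h\le cm$ and all $y\in\mathbb R_+^m$,*
$$\max_i(Ay)_i\ge v_h\big((1-\varepsilon)\|y\|_2-\|y\|_1/\sqrt h\big).$$
*The same holds for $B^\top$.*

*Proof.* Choose $c$ so small that $v=v_h$ is large in terms of $\varepsilon$. By homogeneity, take $y\in\Delta_m$. Let $z$ range over the uniform distributions on $h$ rows, and set $\Psi(y)=-(1-\varepsilon)v\|y\|_2$.

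The number of coordinates of $g$ above $(1-\varepsilon/2)v$ is binomial. Since $m=he^{v^2/2}$, its mean is at least $8hv^2$. By Chernoff's bound, $\max_zg^\top z\ge(1-\varepsilon/2)v$ except with probability $e^{-hv^2}$.

Next,
$$g'^\top y\ge-v-\|y\|_2\,\|(-g'-v)_+\|_2 .$$
The last norm is $1$-Lipschitz in $g'$, with second moment at most $me^{-v^2/2}=h$. By Gaussian concentration, it is at most $\sqrt h(1+\varepsilon v/4)$ except with probability $e^{-\varepsilon^2hv^2/32}$.

Outside these two events, the auxiliary objective is at least $-v/\sqrt h+(\varepsilon v/4-1)\|y\|_2$, which exceeds $-v/\sqrt h$. So the claim fails at $h$ with probability at most $4(h/m)^{\varepsilon^2h/16}$. The sum over $h\le cm$ tends to zero by dominated convergence. □

Taking $h=\lceil u^6\rceil$ shows that for every $\varepsilon>0$, w.h.p.,
$$\max_j(x^\top B)_j\ge(1-\varepsilon)u\|x\|_2-u^{-2}\qquad\text{for all }x\in\Delta_m.\tag{2}$$

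**Lemma 2 (Exceptional entries).** *For each $\varepsilon>0$, w.h.p. the following hold for the sum along every row and every column:*
$$\sum(|Z_{ij}|^2-1)_+\le1+\varepsilon,\qquad \sum(|Z_{ij}|-1)_+^2\le(\sqrt{2+\varepsilon}-1)^2 .$$

*Proof.* We have $\Pr(|Z_{ij}|^2>t)=m^{-t}$. Hence for $0<\theta<1$,
$$\mathbb E\,m^{\theta(|Z_{ij}|^2-1)_+}=1+\frac{\theta}{(1-\theta)m}.$$
By Markov's inequality, the first bound fails on a given line with probability $O(m^{-\theta(1+\varepsilon)})$. Choose $\theta(1+\varepsilon)>1$ and sum over the $2m$ lines.

The function $t\mapsto(\sqrt{1+t}-1)^2$ is increasing, and it is superadditive because its ratio to $t$ increases. So the first bound implies the second. □

### A.2 Proof of Theorem 1 (Commitment Payoffs)

By symmetry, let player 1 lead. Call $(x,j)$ *inducible* if column $j$ is a best response to $x$. Its *point* is $(b,c)=\sum_ix_iZ_{ij}$. The follower earns $ub$ and the leader earns $u(\rho b+sc)$. Every strong Stackelberg payoff pair comes from an inducible pair. Define
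$$\mathcal K=\{(b,c):b\ge0,\ \sqrt{b^2+c^2}\le1+\kappa\min(b,1)\}.$$

**Outer bound.** By Cauchy–Schwarz and Lemma 2, uniformly in $(x,j)$,
$$\sqrt{b^2+c^2}\le1+\sum_ix_i(|Z_{ij}|-1)_+\le1+(\kappa+o(1))\|x\|_2 .$$
For inducible pairs, (2) gives $b\ge\|x\|_2-o(1)$. Also $\|x\|_2\le1$. So all inducible points lie within $o(1)$ of $\mathcal K$.

**Inner bound.** Fix a unit vector $e=(e_1,e_2)$ and $\lambda\in[0,1]$ with $(1+\kappa\lambda)e_1>\lambda$. Fix a small $\delta>0$ and a large integer $n$.

The $\delta$-ball around $\sqrt2e$ contains an open set of points of norm below $\sqrt2$. It therefore has probability at least $m^{-2+c'}$ for some $c'>0$, and w.h.p. it contains some $Z_{i_0j_0}$. By Lemma 2, all other entries of row $i_0$ then have $|Z_{i_0j}|\le1+O(\delta)$.

Similarly, w.h.p. every column $j$ has $n$ entries within $\delta$ of $e$. Let $R_j$ be the first $n$ such rows. This set depends only on column $j$. By a union bound over pairs of columns, w.h.p. the average of $B$ over $R_j$ in any other column is at most $2u/\sqrt n$.

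Let $x$ put mass $\lambda$ on $i_0$ and spread the rest uniformly over $R_{j_0}$. The point of $(x,j_0)$ is within $\delta$ of $(1+\kappa\lambda)e$. Every other column pays the follower at most $u(\lambda+O(\delta)+2/\sqrt n)$. So $(x,j_0)$ is inducible.

A boundary point of $\mathcal K$ with $b>0$ has the form $(1+\kappa\lambda)e$ with $\lambda=\min(b,1)$. Decreasing $\lambda$ slightly makes $(1+\kappa\lambda)e_1>\lambda$. Hence each point of the upper boundary of $\mathcal K$ is w.h.p. approximated by inducible points.

**Optimization.** Since $1-\kappa^2=2\kappa$, the upper boundary is the graph of
$$H(b)=\begin{cases}\sqrt{1+2\kappa b(1-b)},&0\le b\le1,\\ \sqrt{2-b^2},&1\le b\le\sqrt2.\end{cases}$$
This function is strictly concave, with $H'(0)=\kappa$, $H'(1^-)=-\kappa$ and $H'(1^+)=-1$. So $\rho b+sH(b)$ has a unique maximizer $\varphi$, with value $\Lambda$. The outer and inner bounds give $L_1/u\to\Lambda$ and $F_2/u\to\varphi$.

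The phases change at $\rho/s=-\kappa,\kappa,1$. The first piece of $H$ lies on the ellipse $(b-\tfrac12)^2/\gamma^2+c^2/\gamma=1$, and the second on a circle. Maximizing over these gives the table.

**Second order.** Define
$$V(w)=\max\{(x^\top C)_j-w(x^\top B)_j:(x,j)\text{ inducible}\}.$$
Inducibility depends only on $B$, so $V$ is convex. Moreover $-F_2$ is a subgradient of $V$ at $w=-\rho/s$.

For $a>0$, define $t_a$ by $m\,\mathbb E(g-t_a)_+^2=au^2$, where $g$ is standard normal. Gaussian tail asymptotics give, for an absolute constant $c_0$ and each fixed $k\ge0$,
$$t_a=u-\frac{5\log u+\log a+c_0+o(1)}u,\qquad m\,\mathbb E[(g-t_a)^k;\,g>t_a]=\Theta(u^{4-k}).\tag{3}$$
We claim that for $w>\kappa$,
$$V(w)=t_{w^2-\kappa^2}+o(1/u).\tag{4}$$

*Upper bound.* Take $0<a<w^2-\kappa^2$ and $t=t_a$. Let $Y=(g-t)^2\mathbf 1_{\{t<g\le t+1\}}$. For fixed $\lambda>0$, (3) gives
$$(\mathbb Ee^{\lambda Y})^m\le\exp(\lambda m\mathbb EY+e^\lambda m\mathbb EY^2)\le\exp(\lambda au^2+O(1)).$$
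Since $\lambda$ is arbitrary, a union bound shows that entries at most $t+1$ contribute at most $(a+o(1))u^2$ to $\sum_i(C_{ij}-t)_+^2$, in all columns at once. Larger entries satisfy $C_{ij}-t\le(1+o(1))u(|Z_{ij}|-1)$. By Lemma 2 they contribute at most $(\kappa^2+o(1))u^2$. Thus
$$(x^\top C)_j\le t+u\|x\|_2\sqrt{a+\kappa^2+o(1)} .$$
Together with (2), this gives $V(w)\le t_a+wu^{-2}$ w.h.p.

*Lower bound.* Take $a>w^2-\kappa^2$ and $t=t_a$. Fix $\varepsilon>0$ with $w(1+\varepsilon)<\sqrt{a+\kappa^2}$. Let column $j$ contain the largest entry of $C$, which is $(\sqrt2+o(1))u$. Given its position and value, the rest of the column is standard Gaussian conditioned on an event of probability $1-o(1)$.

Put $d_i=(C_{ij}-t)_+$. By (3) and Chebyshev's inequality,
$$\|d\|_2^2=(a+\kappa^2+o(1))u^2,\qquad\|d\|_1=\Theta(u^3),\qquad|\operatorname{supp}d|=\Theta(u^4).$$
Let $x^\circ=d/\|d\|_1$. Then $\|x^\circ\|_2=\Theta(u^{-2})$ and $(x^{\circ\top}C)_j=t+\|d\|_2\|x^\circ\|_2$. Since $B$ is independent of $C$, we have $(x^{\circ\top}B)_j=o(1/u)$.

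Let $x'$ be uniform on the rows of $\operatorname{supp}d$ with $B_{ij}\ge1$. W.h.p. there are $\Theta(u^4)$ of them, so $\|x'\|_2=O(u^{-2})$. Choose $\delta=O(1/u)$ so that $x=(1-\delta)x^\circ+\delta x'$ satisfies $(x^\top B)_j=(1+\varepsilon)u\|x^\circ\|_2$.

Now $\|x\|_2\sim\|x^\circ\|_2$, and $x$ depends only on $C$ and column $j$ of $B$. So w.h.p. every other column pays the follower at most $u\|x\|_2$, and $(x,j)$ is inducible. Hence
$$V(w)\ge t+\|x^\circ\|_2\big((1-\delta)\|d\|_2-w(1+\varepsilon)u\big)\ge t_a .$$
Letting $a\to w^2-\kappa^2$ in both bounds proves (4).

By (3) and (4), for $w,w'>\kappa$,
$$u\,(V(w)-V(w'))\to\log\frac{w'^2-\kappa^2}{w^2-\kappa^2}.$$
A subgradient lies between the left and right difference quotients. Letting $w'\to w$ gives $uF_2\to2w/(w^2-\kappa^2)$, which equals $\psi$ at $w=-\rho/s$.

By convexity, the follower's payoff at $w=\kappa$ is at least her payoff at any $w>\kappa$. Letting $w\downarrow\kappa$ gives $uF_2\to\infty$ at $\rho=-\rho_0$. □

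### A.3 Proof of Theorem 2 (Negative Correlation)

Let $r=-\rho>0$. A *labelling* gives each row a label $z_i$ and each column a label $z'_j$, all in $\{0\}\cup\{2^l:l\in\mathbb Z\}$. For a parameter $\theta\in(0,1]$, set
$$\xi_i=\min(1,z_i),\quad\eta_j=\min(1,z'_j),\quad\mu_{ij}=\min(\xi_i,\eta_j),\quad\alpha=\xi+\theta z,\quad\beta=\eta+\theta z',$$
$$S=\|\xi\|_1+\|\eta\|_1,\qquad Y=\|z\|_1+\|z'\|_1,\qquad R=\|\alpha\|_1+\|\beta\|_1 .$$
Then $S\le Y$ and $R\le2Y$.

For vectors $x,y$ supported on nonzero labels, define
$$X_{ij}=\alpha_iy_jA_{ij}+x_i\beta_jB_{ij},\qquad V_{ij}=\alpha_i^2y_j^2+x_i^2\beta_j^2-2r\alpha_i\beta_jx_iy_j .$$
When the labels and vectors are deterministic, $V_{ij}$ is the variance of $X_{ij}$. Summing over pairs with $\mu_{ij}>0$, put
$$T=\sum X_{ij}=\alpha^\top Ay+x^\top B\beta,\qquad W=\sum V_{ij}/\mu_{ij}.$$

The next lemma takes one union bound per scale, in the spirit of the generalized random energy model of Derrida (1985).

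**Lemma 3 (Layered bound).** *For each $\theta\in(0,1]$ and $\varepsilon>0$ there is $c>0$ such that, w.h.p., for all integers $1\le h\le cm$, all labellings and all such $x,y$,*
$$T\le\frac{v_h}2\big(S+W+\varepsilon(Y+h)\big).$$

*Proof.* Write $v=v_h$. Layer $k\ge0$ keeps the rows and columns whose labels are at least $2^{-k}$. Let $n_k$ be their number and $Y_k\le Y$ the sum of their labels. Let $T_k$ and $W_k$ be the sums of $X_{ij}/\mu_{ij}$ and $V_{ij}/\mu_{ij}^2$ over kept pairs.

Give layer $k$ weight $\omega_k=2^{-k-1}$. The layers that keep $(i,j)$ have total weight $\mu_{ij}$, so
$$\sum\omega_kT_k=T,\qquad\sum\omega_kW_k=W,\qquad\sum\omega_kn_k=S .$$

Fix the kept rows and columns and their labels. Then $T_k$ is linear in the $n_k$ kept coordinates of $(x,y)$, and it has variance $W_k$. It thus ranges over a space of centered Gaussian variables of dimension at most $n_k$. Expanding in an orthonormal basis gives $T_k^2\le\chi_kW_k$ for all $x,y$, where $\chi_k$ is chi-square with at most $n_k$ degrees of freedom.

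For $\delta\in(0,1)$ we have $\mathbb Ee^{(1-\delta)\chi_k/2}\le\delta^{-n_k/2}$. By Markov's inequality,
$$(1-\delta)\chi_k\le n_k\big(v^2+\log\tfrac1\delta\big)+2Y_k+2(k+1)h(2+\delta v^2)\tag{5}$$
fails with probability at most $(h/m)^{n_k}e^{-Y_k}e^{-(k+1)h(2+\delta v^2)}$.

The sum of $e^{-z}$ over the possible labels $z\ge2^{-k}$ is at most $k+1$. So the sum of $(h/m)^{n_k}e^{-Y_k}$ over all choices of kept rows, columns and labels is at most
$$(1+(k+1)h/m)^{2m}\le e^{2(k+1)h}.$$
Therefore (5) holds for all choices at once, except with probability at most
$$\sum_{h\le cm}\sum_{k\ge0}(h/m)^{2\delta(k+1)h}=o(1).$$

Average (5) with the weights $\omega_k$, using $\sum\omega_k(k+1)=2$:
$$(1-\delta)\sum\omega_k\chi_k\le S\big(v^2+\log\tfrac1\delta\big)+2Y+4h(2+\delta v^2).$$
Choose $\delta$ small, and then $c$ small so that $v$ is large. Since $S\le Y$, we get $\sum\omega_k\chi_k\le v^2(S+\varepsilon(Y+h))$. The lemma follows by averaging $T_k\le\chi_k/(2v)+vW_k/2$. □

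**Lemma 4 (Choice of labels).** *Let $n=\lceil2^{13}/r^2\rceil$. Let $x,y\ge0$ have unit Euclidean norm, and put $P=\|x\|_1+\|y\|_1$. There are $\theta\in\{2^{-l}r/64:0\le l<n\}$ and a labelling with the same supports as $x,y$ such that*
$$Y\le2^nP^2,\qquad S+W\le2R-r^2P^2/256 .$$

*Proof.* Consider the $n$ scales $\tau=2^{-l}/P$, for $0\le l<n$. For $w\ge0$, summing two geometric series gives $\sum_\tau\min(\tau,4w^2/\tau)\le8w$. So at some scale,
$$\sum_w\min(\tau,4w^2/\tau)\le8P/n\le r^2P/1024,$$
where $w$ runs over the coordinates of $x$ and $y$.

Round each nonzero $x_i/\tau$ and $y_j/\tau$ up to a power of two to obtain the labels. Then $Y\le2P/\tau\le2^nP^2$, and $D:=\|\xi\|_2^2+\|\eta\|_2^2$ satisfies $\tau D\le r^2P/1024$. Put $a=rP/64$ and $\theta=a\tau$. Thus $ax_i\le\theta z_i\le2ax_i$ and $\tau P\le1$.

If $\eta_j<\xi_i$, then $\eta_j=z'_j\ge y_j/\tau$. So in all cases $y_j^2/\mu_{ij}\le y_j^2/\xi_i+\tau y_j$. Using also $z_i^2/\xi_i\le z_i^2+z_i$, we obtain
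$$\sum\frac{\alpha_i^2y_j^2}{\mu_{ij}}\le\sum_i\frac{\alpha_i^2}{\xi_i}+\tau P\|\alpha\|_2^2\le\big(2\|\alpha\|_1-\|\xi\|_1+6a^2\big)+\big(2\tau P\|\xi\|_2^2+8a^2\big).$$
The symmetric bound holds for $\sum x_i^2\beta_j^2/\mu_{ij}$.

For the cross term, $\beta_j\ge\mu_{ij}$ and $\alpha_i\ge ax_i$ give
$$\sum\alpha_i\beta_jx_iy_j/\mu_{ij}\ge a\|y\|_1 .$$
By symmetry this sum is also at least $a\|x\|_1$, and hence at least $aP/2$. Altogether,
$$S+W-2R\le28a^2+2\tau PD-raP\le\frac{28+8-64}{4096}\,r^2P^2\le-\frac{r^2P^2}{256}.\qquad\square$$

**One strategy is spread out.** Put $M=2^n$ and $\varepsilon=r^2/(4096M)$. Work on the event of Lemma 1 with parameter $\varepsilon$, and on those of Lemma 3 with parameter $\varepsilon^3$ for the $n$ values of $\theta$. Let $c$ be the smallest of the resulting constants.

Take any Nash equilibrium and rescale both strategies to unit Euclidean norm. Apply Lemma 4, and let $h=\lceil P^2/\varepsilon^2\rceil\le2P^2/\varepsilon^2$. Suppose that $h\le cm$.

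Every action in either support is a best response. By Lemma 1, it earns at least $(1-2\varepsilon)v_h$ against the rescaled opponent. Lemmas 3 and 4 now give
$$(1-2\varepsilon)R\le\frac T{v_h}\le R-\frac{r^2P^2}{512}+\frac{\varepsilon^3(Y+h)}2 .$$
Since $R\le2Y\le2MP^2$, this implies $r^2/512\le6\varepsilon M=6r^2/4096$, which is false.

Hence $h>cm$, and $P^2\ge c\varepsilon^2m/2$. In terms of the original probability vectors, $P=1/\|x\|_2+1/\|y\|_2$. So one of them, say $y$, has $\|y\|_2\le K_1/\sqrt m$ for a constant $K_1=K_1(\rho)$.

**Both are spread out.** W.h.p. the operator norms of $A$ and $B$ are at most $3\sqrt m$. Thus
$$\max_j(x^\top B)_j=x^\top By\le3K_1\|x\|_2 .$$
Apply Lemma 1 with $\varepsilon=1/2$ and $h=\lfloor c'm\rfloor$, where $c'$ is small enough that $v_h\ge12K_1$. It gives $\|x\|_2/2-1/\sqrt h\le\|x\|_2/4$, so $\|x\|_2\le4/\sqrt h$.

Both payoffs are now at most $3\sqrt m\|x\|_2\|y\|_2=O(m^{-1/2})$ in absolute value. The support bound follows from Cauchy–Schwarz. □

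### A.4 Proof of Theorem 3 (Nonnegative Correlation)

Fix $k$. Choose $k$ disjoint groups of $\lfloor m/k\rfloor$ rows, and likewise for columns. A *block* is a $k\times k$ subgame with one row and one column from each group. Put $u_*^2=u^2-\frac32\log u$, so that $m\Pr(g>u_*)\le u^{3/4}/u_*\to0$.

**Lemma 5 (From blocks to equilibria).** *Let $E_m$ be a Borel set of $k\times k$ games. Suppose each has a completely mixed equilibrium $(x,y)$ with payoffs at least $u_*\|y\|_2$ and $u_*\|x\|_2$, respectively. Let $X$ count the blocks in $E_m$. Suppose that $\mathbb EX\to\infty$, and that the expected number of pairs of distinct blocks in $E_m$ sharing an entry is $o((\mathbb EX)^2)$. Then w.h.p. one of these equilibria is a Nash equilibrium of $(A,B)$.*

*Proof.* Blocks with no common entry are independent, so $X/\mathbb EX\to1$ by Chebyshev's inequality.

Given a block, each outside row earns a centered Gaussian of variance $\|y\|_2^2$ against $y$, and similarly for columns. So an outside deviation is profitable with conditional probability at most $2m\Pr(g>u_*)=o(1)$. By Markov's inequality, w.h.p. only $o(\mathbb EX)$ of the counted blocks admit one. □

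**Positive correlation.** Let $Q(a,b)=(a^2-2\rho ab+b^2)/s^2$. Call a fixed $k\times k$ game $(A^\circ,B^\circ)$ *affordable* if
$$\sum_{I\times J}Q(A^\circ_{ij},B^\circ_{ij})<|I|+|J|\qquad\text{for all nonempty }I,J\subseteq[k].$$
This is an open condition. We first show that it suffices to find an affordable game with a completely mixed equilibrium $(x,y)$ whose payoffs satisfy $a>\|y\|_2$ and $b>\|x\|_2$.

We may assume that both matrices are invertible. Indeed, adding $t(\mathrm{Id}-y\mathbf 1^\top)$ to $A^\circ$ preserves $A^\circ y=a\mathbf 1$, and the resulting determinant has nonzero $t^{k-1}$ coefficient. The same applies to $B^{\circ\top}$. The equilibrium and its payoffs then vary continuously with the game.

Let $E_m$ require each payoff pair to lie within $\delta u$ of $u(A^\circ_{ij},B^\circ_{ij})$, for small $\delta$. Each such event has probability at least $m^{-Q(A^\circ_{ij},B^\circ_{ij})-o(1)}$. Affordability at $I=J=[k]$ gives $\mathbb EX\to\infty$. Pairs of blocks that share exactly the positions $I\times J$ contribute at most
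$$(\mathbb EX)^2\,m^{-|I|-|J|+\sum_{I\times J}Q+o(1)}=o((\mathbb EX)^2).$$
So Lemma 5 applies. It remains to construct the affordable games.

If $\rho>1/\sqrt2$, take $k=1$. We have $\varphi>1$ and $Q(\varphi,\varphi)=4\rho^2/(1+\rho)<2$, so every $(a,b)$ near $(\varphi,\varphi)$ works.

If $0<\rho\le1/\sqrt2$, choose $k\ge2$ with $k^{-1/2}<\varphi\le(k-1)^{-1/2}$. There is a probability vector $x^\circ=(p,\dots,p,p')$ with $0\le p'<p$ and $\|x^\circ\|_2=\varphi$. Its coordinates satisfy $x_i^\circ/\varphi^2\le1/((k-1)p)\le2$. Put
$$w=\frac{x^\circ}\varphi,\qquad\alpha_i=1-\frac\rho{1+\rho}\cdot\frac{x_i^\circ}{\varphi^2}\in(0,1].$$
Then $\langle\alpha,w\rangle=1/((1+\rho)\varphi)$, so $1-\alpha_i=\rho\langle\alpha,w\rangle w_i$. Define
$$A^\circ_{ij}=\alpha_iw_j+\rho w_i\alpha_j,\qquad B^\circ_{ij}=\rho\alpha_iw_j+w_i\alpha_j .$$
These satisfy $A^\circ x^\circ=B^{\circ\top}x^\circ=\varphi\mathbf 1$. Moreover,
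$$\begin{aligned}\sum_{I\times J}Q&=\sum_{I\times J}\big(\alpha_i^2w_j^2+w_i^2\alpha_j^2+2\rho\alpha_iw_i\alpha_jw_j\big)\\&\le\sum_I\alpha_i\big(\alpha_i+\rho\langle\alpha,w\rangle w_i\big)+\sum_J\alpha_j\big(\alpha_j+\rho\langle\alpha,w\rangle w_j\big)=\sum_I\alpha_i+\sum_J\alpha_j .\end{aligned}$$
The right side is below $|I|+|J|$ unless $w$ vanishes on $I\cup J$, and then the left side is zero. So this game is affordable.

Move $x^\circ$ slightly toward the uniform vector, obtaining a positive $x$ with $\|x\|_2<\varphi$. For $(a,b)$ near $(\varphi,\varphi)$, add small constants to the rows of $A^\circ$ and the columns of $B^\circ$ so that $A^\circ x=a\mathbf 1$ and $B^{\circ\top}x=b\mathbf 1$. The game remains affordable, and $(x,x)$ is the required equilibrium.

**Zero correlation.** Given $(a,b)\in(0,1)^2$, choose $k\ge2$ and positive probability vectors $x^\circ,y^\circ\in\mathbb R^k$ with $\|y^\circ\|_2=a$ and $\|x^\circ\|_2=b$. Fix a small $\delta>0$. For a block $(A',B')$, let $E^A$ be the event that both of the following hold:

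- All entries of $A'$ are at most $ku$ in absolute value.
- $A'w=t\mathbf 1$ for some $t\in[u_*,u]$ and some unit vector $w$ within $\delta$ of $y^\circ/a$.

Define $E^B$ in the same way from $B'^\top$ and $x^\circ/b$. These two events are independent. Let $E_m$ be their intersection. The strategy $y=w/\|w\|_1$ gives every row of the block payoff $t\|y\|_2$, and symmetrically for columns. So blocks in $E_m$ have equilibria as in Lemma 5, with payoffs within $O(\delta)u+o(u)$ of $(au,bu)$.

The differences between the rows of $A'$ determine the line through $w$. This line is uniformly distributed and independent of the mean row. Hence $t$ is conditionally $N(0,1/k)$. For constants $c,c'>0$,
$$\Pr(E^A)\ge c\,u^{-1}e^{-ku_*^2/2}-2k^2m^{-k^2}\ge c'm^{-k}u^{3k/4-1}.$$
Therefore $\mathbb EX=\Omega(u^{3k/2-2})\to\infty$.

Now take two distinct blocks that share $p\ge1$ rows and $q\ge1$ columns, and suppose both satisfy $E^A$. Round their directions $w,w'$ to a $1/u$-net of the allowed directions. The net has $m^{o(1)}$ elements. By the bound on the entries, each row of each block has inner product at least $u-O(1)$ with that block's rounded direction.

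For fixed directions, the $2k-p$ rows involved are independent, and each meets its requirement with probability at most $m^{-1+o(1)}$. If $q<k$, then $\langle w,w'\rangle\le1-\eta$ in $\mathbb R^m$ for a fixed $\eta>0$, because the nonzero coordinates are bounded below. Adding the two inequalities for a shared row then improves its bound to $m^{-1-\eta/2+o(1)}$. So both blocks satisfy $E^A$ with probability at most
$$m^{-(2k-p)-(\eta/2)\mathbf 1_{\{q<k\}}+o(1)} .$$

The same holds for $E^B$ with $p$ and $q$ exchanged. There are $O(m^{4k-p-q})$ such pairs of blocks, and $(p,q)\ne(k,k)$. The expected number of overlapping pairs in $E_m$ is therefore at most $m^{-\eta/2+o(1)}$. Lemma 5 completes the proof. □
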